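\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\OP}{O_{\mathbb{P}}}
\newcommand{\cK}{\mathcal{K}}

\title{Fed-ensemble: A Short Proof of Convergence\\ and of the Gaussian Process Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main result of Shi, Lai, Al Kontar and Chowdhury on
Fed-ensemble: for wide multilayer networks the training loss decays exponentially, and the
$K$ trained models become independent samples of one Gaussian process. The proof has two
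elementary lemmas. The first controls the tangent kernel near initialization by expanding a
matrix product. The second applies the mean value theorem to one pass over the clients. On
training inputs the resulting formula is a contraction. On test inputs it gives an almost
conserved quantity, from which the limit can be read off. We use no gradient flow, operator
exponential, Hessian bound or linearized trajectory, and we quote only standard facts about
the untrained network. The stepsize-dependent remainders in the original statements
disappear.
\end{abstract}

\section{Introduction}
In federated learning (FL), clients take gradient steps on their own data and a server
averages the results \cite{fedavg}. Fed-ensemble, introduced by Shi et al.\ \cite{shi},
rotates $K$ models among groups of clients and predicts with their mean. Its justification is
a result in two parts on wide networks: each model fits the data at an exponential rate
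\cite[Theorem 4.1]{shi}, and the fitted models are independent draws from a common Gaussian
process \cite[Theorem 4.2]{shi}.

The original proof replaces local training by gradient flow. It expands averages and products
of operator exponentials to second order, bounds the resulting variances and commutators, and
runs three nested inductions. It then solves a linearized model and compares the two
trajectories. A Lipschitz bound on the Jacobian and a bound on the Hessian are imported from
other papers.

None of these steps is needed. Our proof has three parts:
\begin{itemize}
\item \textbf{Kernel:} The inner product of two gradients, taken at any two weight vectors
near initialization, is almost constant. We prove this from one Gaussian fourth moment
(Lemma~\ref{lem:kernel}). It replaces both imported bounds.
\item \textbf{Convergence:} Averaging is linear in the weights, so the displacement over a
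pass through the clients is an exact sum of gradients. The mean value theorem turns this sum
into a kernel gradient step, with an error proportional to the current residual
(Lemma~\ref{lem:age}).
\item \textbf{Limit:} Kernel gradient steps do not change
$f(x)-\Theta(x,X)\Theta^{-1}(f(X)-Y)$. At the end of training this quantity is the
prediction. At the start it is an affine function of the initial network.
\end{itemize}

\section{Related Work}
\paragraph{Wide networks in FL}
Huang et al.\ \cite{flntk} prove linear convergence of FedAvg for two-layer ReLU networks.
They use a Gram matrix evaluated at two different weight vectors, and they compare local
residuals with the global one. We borrow both ideas. Deng et al.\ \cite{deng} treat deep ReLU
networks, and Song et al.\ \cite{song} treat networks with one wide layer followed by
narrower ones. These three works do not give the Gaussian process limit. The closest later
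work we know is that of Jian and Liu \cite{jian}, who identify the predictor of FedAvg on wide
multilayer networks. Like \cite{shi}, they use gradient flow, Taylor expansions and a
comparison with the linearized model, and their closed form neglects terms of second order in
the stepsize.

\paragraph{Neural tangent kernels}
The kernel is due to Jacot et al.\ \cite{jacot}. The limiting Gaussian process was found by
Lee et al.\ \cite{lee} for centralized training. Liu et al.\ \cite{liu} explain the stability
of the kernel by the small coordinates of backpropagated vectors, through Hessian bounds with
logarithmic factors. Lemma~\ref{lem:kernel} uses the same mechanism directly on the kernel.
It measures smallness in the $4$-norm, as Du et al.\ \cite{du} do for the output weights.

\paragraph{Cyclic and overparameterized optimization}
Comparing a cycle of partial steps with one full step is the standard treatment of
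incremental gradient methods; see Cho et al.\ \cite{cho} for its use in FL. Keeping the
iterates in a ball by a mean value argument and a geometric series appears in
\cite{oymak,lee}. For linear models, our conserved quantity expresses the familiar fact that
gradient methods preserve the component of the weights orthogonal to the data \cite{oymak}.
We apply it to the nonlinear network itself, which removes the need for a second trajectory.

\section{Fed-ensemble}
\subsection{Parameter updates}
There are $N$ clients and $n$ data points $(X,Y)=(x_j,y_j)_{j\le n}$. Client $i$ holds $n_i$
of them, indexed by $\mathcal D_i$. For a network $f_w$, the residuals and local losses are
\[
g_j(w)=f_w(x_j)-y_j,\qquad \ell_i(w)=\frac1{2n_i}\sum_{j\in\mathcal D_i}g_j(w)^2 .
\]
The server keeps $K$ independently initialized weight vectors, called \emph{modes}. In a
\emph{round}, each mode is sent to a group of clients. Each of these clients takes $\tau$
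gradient descent steps on its own loss with stepsize $\eta_0/l$, where $l$ is the width. The
server replaces the mode by the average of the results, with weights proportional to $n_i$.
An \emph{age} consists of $K$ rounds, over which the modes are permuted among the clients. We
write $w_t^{(k)}$, or just $w_t$, for mode $k$ after $t$ ages.

\subsection{The network at initialization}
The network has $H\ge1$ hidden layers:
\[
z^0=x,\qquad h^a=W^az^{a-1}+b^a,\qquad z^a=\phi(h^a),\qquad f_w(x)=h^{H+1}\in\mathbb R .
\]
As in \cite{shi}, the derivative $\phi'$ is bounded and Lipschitz. The input dimension is
$l_0$. The hidden widths $l_1,\dots,l_H$ have minimum $l\to\infty$, and the ratios $l_a/l$
have finite limits. The data, $H$, $K$, $\tau$ and $\eta_0$ are fixed. All weights and biases
are trained. Their initial entries are independent, with law
$\mathcal N(0,\sigma_w^2/l_{a-1})$ in $W^a$ and $\mathcal N(0,\sigma_b^2)$ in $b^a$.

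Unmarked norms are Euclidean or operator norms. We write $V=\OP(r_l)$ when $V/r_l$ is bounded
in probability. We quote three facts. The first two define the kernels in the theorems.
\begin{itemize}
\item[(F1)] For all $x,x'$, the kernel
$\Theta^{(l)}_w(x,x')=l^{-1}\langle\nabla_wf_w(x),\nabla_wf_w(x')\rangle$ at $w=w_0$
converges in probability to a deterministic $\Theta(x,x')$ \cite{jacot,lee,yang1,yang2}.
\item[(F2)] On any finite set of inputs, $f_{w_0}$ converges in law to a centered Gaussian
process with covariance $\cK$ \cite{matthews,yang1}.
\item[(F3)] An $m\times m'$ matrix $G$ of independent standard Gaussians has
$\E\|G\|\le\sqrt m+\sqrt{m'}$ \cite[Theorem 5.32]{vershynin}.
\end{itemize}

\section{Convergence and limiting behavior of wide networks}
Without arguments, $\Theta$ and $\cK$ denote the matrices $\Theta(X,X)$ and $\cK(X,X)$. We
assume:
\begin{itemize}
\item[(A1)] $\lambda=\lambda_{\min}(\Theta)>0$.
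\item[(A2)] In each age, the $K$ groups that train a given mode partition the clients, and
each group holds $\bar n=n/K$ data points.
\end{itemize}
The schedule of groups is otherwise arbitrary. Fix any $\kappa\in(0,\frac12]$ and put
\[
\alpha=\frac{\eta_0\tau}{\bar n},\qquad M=\sqrt{2\|\Theta\|},\qquad
\gamma=\frac{\kappa\lambda}{4n^{3/2}},\qquad q=1-(1-\kappa)\alpha\lambda .
\]

\begin{theorem}[Convergence of the training error]\label{thm:loss}
Assume (A1), (A2) and $\alpha\le\gamma/M^4$. With probability tending to one as
$l\to\infty$, for every schedule, every mode and all $t\ge0$,
\begin{equation}\label{eq:main}
\|g(w_t)\|\le q^t\|g(w_0)\|,\qquad
\|w_t-w_0\|\le\frac{4nM\|g(w_0)\|}{\lambda\sqrt l}\,(1-q^t),
\end{equation}
and $w_t$ converges to a point $w_\infty$ with zero training error. In particular,
\begin{equation}\label{eq:loss}
\frac1n\sum_{j}|f_{w_t}(x_j)-y_j|^2\le
e^{-\eta_0\lambda t\tau/\bar n}\;\frac1n\sum_{j}|f_{w_0}(x_j)-y_j|^2 .
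\end{equation}
Moreover,
$\sup_t\|\Theta^{(l)}_{w_t}(X,X)-\Theta^{(l)}_{w_0}(X,X)\|=\OP(l^{-1/2})$.
\end{theorem}

\begin{remark}[Assumptions]
(A1) is assumption (i) of \cite[Theorem 4.1]{shi}. (A2) is its assumption (iv), together with
the convention that a mode meets every client once per age. The proof in \cite{shi} uses this
convention when it turns a sum over rounds into a sum over all clients.
Section~\ref{sec:sampling} treats randomly sampled clients as well. We do not need
assumption (ii), that $\|x\|\le1$, or assumption (iii), on common stationary points.
\end{remark}

\begin{remark}[Conclusions]\label{rem:rate}
After $t$ ages each client has spent $t\tau$ local epochs on the mode. Thus \eqref{eq:loss}
is the bound of \cite[Theorem 4.1]{shi}, with $1$ in place of $\frac13$ in the exponent and
without the remainder $o(\eta_0^2)$. The proof in \cite{shi} arrives at a factor
$e^{-\alpha\lambda/3}$ per age for $\|g\|$, and ours is $q\le e^{-\alpha\lambda/2}$.

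The restatement in the appendix of \cite{shi} goes beyond its proof in two places that matter
here. It prints $tK\tau$ for $t\tau$ in the exponent, which is false for large $K$
(Section~\ref{sec:sharp}). It also writes the drift of the kernel relative to $\Theta$,
whereas its argument bounds the drift from initialization, as stated above.
\end{remark}

\begin{theorem}[Gaussian process limit]\label{thm:gp}
Under the assumptions of Theorem~\ref{thm:loss}, let $l\to\infty$ and $t=t(l)\to\infty$,
where $t=\infty$ is allowed. On any finite set of inputs, the functions $f_{w^{(k)}_t}$,
$k=1,\dots,K$, converge jointly in law to $K$ independent samples of
$\mathcal{GP}(m,\Sigma)$, where
\begin{align*}
m(x)={}&\Theta(x,X)\Theta^{-1}Y,\\
\Sigma(x,x')={}&\cK(x,x')+\Theta(x,X)\Theta^{-1}\cK\Theta^{-1}\Theta(X,x')\\
&-\Theta(x,X)\Theta^{-1}\cK(X,x')-\Theta(x',X)\Theta^{-1}\cK(X,x).
\end{align*}
\end{theorem}

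This is \cite[Theorem 4.2]{shi} without its remainder $o(\eta_0^2)$. The portmanteau theorem
and Chebyshev's inequality give the variance reduction of \cite[Corollary 4.1]{shi}.

\begin{corollary}
In the same limit, for every $x$ and every $\zeta>0$,
\[
\limsup_{l\to\infty}\ \PP\Big(\Big|\frac1K\sum_{k=1}^Kf_{w_t^{(k)}}(x)-m(x)\Big|\ge\zeta\Big)
\le\frac{\Sigma(x,x)}{K\zeta^2}.
\]
\end{corollary}

\section{Conclusion \& potential extensions}
Both theorems follow from one formula for the change of the predictions over an age. Local
steps, heterogeneity and the order of the clients affect the leading term only through a
coefficient vector, and that vector cancels from the conserved quantity. This is why they do
not affect the limit. We have not optimized the stepsize threshold. Like \cite{shi}, we
require a smooth activation; ReLU networks would need a different kernel lemma.

\section{Proof of Theorems \ref{thm:loss} and \ref{thm:gp}}
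Section~\ref{sec:lemmas} proves the two lemmas. Sections~\ref{sec:conv} and~\ref{sec:limit}
deduce the two theorems.

\subsection{Notations and two lemmas}\label{sec:lemmas}
We follow one mode, in the coordinates $u=\sqrt l\,(w-w_0)$, and write $f_u$, $g(u)$ and
$\nabla=\nabla_u$. In these coordinates the clients run gradient descent with stepsize
$\eta_0$. Define
\[
\Theta_{u,v}(x,x')=\langle\nabla f_u(x),\nabla f_v(x')\rangle ,
\]
so that $\Theta_{u,u}=\Theta^{(l)}_w$. Let $B=\{u:\|u\|\le R\}$, where the radius $R=\OP(1)$
may depend on $w_0$.

\begin{lemma}[The kernel is almost constant]\label{lem:kernel}
For fixed $x,x'$,
\[
\sup_{u,v\in B}|\Theta_{u,v}(x,x')-\Theta_{0,0}(x,x')|=\OP(l^{-1/2}).
\]
\end{lemma}

\begin{proof}
All bounds are uniform over $B$. A subscript $0$ marks an initial value, and $\Delta$ marks
the increment from it. Thus $\|\Delta W^a\|,\|\Delta b^a\|\le Rl^{-1/2}$. By (F3),
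$\|W^a\|=\OP(1)$ for $a\ge2$, while $\|W^1\|$ and $\|b^a\|$ are $\OP(\sqrt l)$. Put
$D^a=\operatorname{diag}\phi'(h^a)$, whose operator norm is bounded. We have $\Delta z^0=0$
and
\[
\Delta h^a=W^a\Delta z^{a-1}+\Delta W^az_0^{a-1}+\Delta b^a .
\]
Since $\phi$ and $\phi'$ are Lipschitz, induction on $a\le H$ gives
\begin{equation}\label{eq:forward}
\|z^a\|=\OP(\sqrt l),\qquad \|\Delta h^a\|,\ \|\Delta z^a\|,\ \|\Delta D^a\|_F=\OP(1).
\end{equation}

Let a tilde mark evaluation at $(v,x')$ instead of $(u,x)$. By the chain rule,
\begin{equation}\label{eq:chain}
\Theta_{u,v}(x,x')=\sum_{a=1}^{H+1}\frac{\langle z^{a-1},\tilde z^{a-1}\rangle+1}{l}\;
\delta^a(\tilde\delta^a)^{\top},\qquad \delta^a=W^{H+1}D^H\cdots W^{a+1}D^a,
\end{equation}
with $\delta^{H+1}=1$. By \eqref{eq:forward}, each fraction is $\OP(1)$ and has increment
$\OP(l^{-1/2})$. It remains to show the same for $\delta^a(\tilde\delta^a)^\top$, which is a
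product of at most $4H$ matrices of norm $\OP(1)$.

Write each factor as its initial value plus its increment, and expand. The term with no
increment is the initial value of the product. Every term containing a $\Delta W$ is
$\OP(l^{-1/2})$. Cutting any other term at its first and last increments writes it as
\[
\xi E\xi'^{\top}\qquad\text{or}\qquad \xi EAE'\xi'^{\top}.
\]
Here $E,E'$ are diagonal with Frobenius norm $\OP(1)$, and $\|A\|=\OP(1)$. The row vectors
$\xi,\xi'$ are products of initial values. By H\"older's inequality in the first case, and by
$\|\xi E\|\le\|\xi\|_\infty\|E\|_F\le\|\xi\|_4\|E\|_F$ in the second, the term is
$\OP(1)\|\xi\|_4\|\xi'\|_4$.

There are boundedly many such vectors $\xi$, and they do not depend on $u,v$. Each equals
$W_0^{H+1}Q$, where $Q$ is independent of $W_0^{H+1}$ and $\|Q\|=\OP(1)$. Given $Q$, the
$O(l)$ coordinates of $\xi$ are centered Gaussians of variance at most
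$\sigma_w^2\|Q\|^2/l$. Hence $\E[\|\xi\|_4^4\mid Q]=O(\|Q\|^4/l)$, and Markov's inequality
gives $\|\xi\|_4=\OP(l^{-1/4})$. So these terms are $\OP(l^{-1/2})$ too.
\end{proof}

Fix a finite set $Z$ of inputs containing $X$. By Lemma~\ref{lem:kernel} and (F1),
\begin{equation}\label{eq:eps}
\epsilon:=\max_{x,x'\in Z}\ \sup_{u,v\in B}|\Theta_{u,v}(x,x')-\Theta(x,x')|\to0
\quad\text{in probability.}
\end{equation}
The next lemma is deterministic.

\begin{lemma}[One age]\label{lem:age}
Suppose $\epsilon\le\gamma$ and $\alpha M^4\le\gamma$. Let an age lead from $u$ to $u^+$, put
$\rho=\|g(u)\|$, and suppose $\|u\|+2n\alpha M\rho\le R$. Then
$\|u^+-u\|\le2n\alpha M\rho$, and there is $c\in\mathbb R^n$ such that
\begin{equation}\label{eq:age}
|f_{u^+}(x)-f_u(x)+\alpha\Theta(x,X)c|\le2n\alpha\epsilon\rho\qquad\text{for all }x\in Z.
\end{equation}
Furthermore,
\begin{equation}\label{eq:step}
\|g(u^+)-(I-\alpha\Theta)g(u)\|\le\kappa\alpha\lambda\rho .
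\end{equation}
\end{lemma}

\begin{proof}
The hypotheses imply $\epsilon\le\|\Theta\|$ and $2n\alpha M^2\le1$. So
$\|\nabla g_j\|^2\le\|\Theta\|+\epsilon\le M^2$ on $B$. Every $v$ within $2n\alpha M\rho$ of
$u$ lies in $B$, and therefore satisfies
\begin{equation}\label{eq:near}
|g_j(v)-g_j(u)|\le2n\alpha M^2\rho,\qquad |g_j(v)|\le2\rho .
\end{equation}
A local step from such a $v$ has length at most $2\eta_0M\rho$, and averaging does not
increase the largest distance from $u$. An age has $K\tau$ successive steps, and
$K\tau\eta_0=n\alpha$. Step by step, all local iterates and $u^+$ therefore stay within
$2n\alpha M\rho$ of $u$.

Let $v_{j1},\dots,v_{j\tau}$ be the points at which the owner of $x_j$ computes its gradients
during the age. The server's weight $n_i/\bar n$ cancels the factor $1/n_i$ in $\ell_i$, so
\begin{equation}\label{eq:sum}
u^+-u=-\frac\alpha\tau\sum_{j=1}^n\sum_{s=1}^\tau g_j(v_{js})\,\nabla f_{v_{js}}(x_j).
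\end{equation}
For each $x\in Z$, the mean value theorem gives a point $v$ between $u$ and $u^+$ with
\[
f_{u^+}(x)-f_u(x)=-\frac\alpha\tau\sum_{j,s}\Theta_{v,v_{js}}(x,x_j)\,g_j(v_{js}).
\]
Replacing $\Theta_{v,v_{js}}$ by $\Theta$ costs at most $2n\alpha\epsilon\rho$. This is
\eqref{eq:age}, with $c_j=\tau^{-1}\sum_sg_j(v_{js})$. By \eqref{eq:near},
$\|c-g(u)\|\le2n^{3/2}\alpha M^2\rho$. Using \eqref{eq:age} at $x_1,\dots,x_n$, we see that
the left side of \eqref{eq:step} is at most
$2n^{3/2}(\epsilon+\alpha M^4)\alpha\rho\le\kappa\alpha\lambda\rho$.
\end{proof}

\subsection{Convergence and change of the kernel}\label{sec:conv}
\begin{proof}[Proof of Theorem~\ref{thm:loss}]
Put $\rho_t=\|g(u_t)\|$ and $R=4nM\rho_0/\lambda$, which is $\OP(1)$ by (F2). We work on the
event $\epsilon\le\gamma$. It does not depend on the schedule, and by \eqref{eq:eps} its
probability tends to one.

In our coordinates, \eqref{eq:main} says $\rho_t\le q^t\rho_0$ and $\|u_t\|\le R(1-q^t)$.
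This is true for $t=0$. If it is true for $t$, then
\begin{equation}\label{eq:budget}
2n\alpha M\rho_t\le\tfrac12\alpha\lambda Rq^t\le R(q^t-q^{t+1}).
\end{equation}
So Lemma~\ref{lem:age} applies, and $\|u_{t+1}\|\le R(1-q^{t+1})$. Since
$\alpha\|\Theta\|\le1$, we have $\|I-\alpha\Theta\|=1-\alpha\lambda$, and \eqref{eq:step}
gives $\rho_{t+1}\le q\rho_t$. This proves \eqref{eq:main}, and \eqref{eq:loss} follows from
$q^2\le e^{-\alpha\lambda}$. The increments of $u_t$ are summable by \eqref{eq:budget}, so
$u_t$ converges to a zero of $g$. All $u_t$ lie in $B$, so Lemma~\ref{lem:kernel} bounds the
change of the kernel. A union bound covers the $K$ modes.
\end{proof}

\subsection{Limit of the predictions}\label{sec:limit}
\begin{proof}[Proof of Theorem~\ref{thm:gp}]
Include the given inputs in $Z$ and work on the same event. For $x\in Z$ put
\[
\beta=\Theta^{-1}\Theta(X,x),\qquad F_x(u)=f_u(x)-\beta^\top g(u).
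\]
Apply \eqref{eq:age} at $x$ and at $x_1,\dots,x_n$. Since $\beta^\top\Theta=\Theta(x,X)$, the
terms containing $c$ cancel, leaving
\[
|F_x(u_{t+1})-F_x(u_t)|\le(1+\|\beta\|_1)\,2n\alpha\epsilon\rho_t .
\]
By \eqref{eq:budget}, $\sum_t2n\alpha M\rho_t\le R$. Hence, for all $t\le\infty$,
\begin{equation}\label{eq:final}
|f_{u_t}(x)-F_x(0)|\le(1+\|\beta\|_1)\,\epsilon R/M+\|\beta\|\rho_t .
\end{equation}
The right side tends to zero in probability as $l,t\to\infty$. Finally,
\[
F_x(0)=m(x)+f_{w_0}(x)-\Theta(x,X)\Theta^{-1}f_{w_0}(X)
\]
is a fixed affine function of the initial network. By (F2), $(F_x(0))_{x\in Z}$ converges in
law to a Gaussian vector with mean $m$ and covariance $\Sigma$. These vectors are independent
across the $K$ modes, because the initializations are. Slutsky's theorem finishes the proof.
\end{proof}

\section{Additional details on the setting}
The proofs above do not use this section. It settles three points on which \cite{shi} can be
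read in more than one way.

\subsection{Parametrization}
We used the standard parametrization, to which the stepsize $\eta_0/l$ belongs. In the NTK
parametrization one trains the entries of $\sqrt{l_{a-1}}\,W^a/\sigma_w$ and $b^a/\sigma_b$
with stepsize $\eta_0$. Take $u$ to be their displacement. Then $\Delta W^1$ and $\Delta b^a$
are $\OP(1)$, which still gives \eqref{eq:forward}. The fraction in \eqref{eq:chain} becomes
$\sigma_w^2\langle z^{a-1},\tilde z^{a-1}\rangle/l_{a-1}+\sigma_b^2$, which obeys the same
bounds. The rest of the proof, in the coordinates $u$, is unchanged.

\subsection{The exponent cannot contain a factor $K$}\label{sec:sharp}
Take one hidden layer, $\phi=\tanh$, $\sigma_b=0$ and $Y=0$. Let there be $K$ clients with one
point each, and let the inputs be orthonormal. By \eqref{eq:chain} and the law of large
numbers, $\Theta=\lambda I$ with $\lambda>0$, and $\cK=\sigma_w^2\lambda I$. Differentiating
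the loss along a rescaling of the output layer shows that $g=0$ at every stationary point. So
all four assumptions of \cite[Theorem 4.1]{shi} hold.

Under the stepsize condition $\alpha\lambda\le\frac14$, and \eqref{eq:step} gives, with
probability tending to one,
\[
\rho_t\ge(1-\tfrac32\alpha\lambda)^t\rho_0\ge e^{-2\alpha\lambda t}\rho_0
\qquad\text{for all }t.
\]
The bound printed in the appendix of \cite{shi} is
$\rho_t\le e^{-K\alpha\lambda t/3}R_0+o(\eta_0^2\tau^2)$, with $R_0$ a constant. For $K\ge7$
it fails: take $t=\lceil L/\alpha\rceil$ with $L$ large and fixed, and then take $\eta_0$
small.

\subsection{Randomly sampled clients}\label{sec:sampling}
Algorithm 1 of \cite{shi} samples clients within strata, although its analysis uses (A2). The
limit theorem holds with such sampling too. We add a stopping argument in the spirit of
\cite{oymak}.

\begin{proposition}
Replace (A2) by the following condition. In each age, each client trains a given mode at most
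once, and does so with probability at least $p>0$ conditionally on the initialization and the
earlier ages. The server may use the weighted or the plain average, and a round without
clients leaves the mode unchanged. Then Theorem~\ref{thm:gp} holds for all $\eta_0$ below a
threshold independent of $l$.
\end{proposition}

\begin{proof}
Now put $\alpha=\eta_0\tau$, $\mu=p/n^2$ and $\kappa=\mu\sqrt\lambda/(4M)$, and require
$\alpha M^4\le\gamma$. For each age define a diagonal matrix $P$. If $x_j$ belongs to a
participating client $i$ with averaging weight $\pi_i$, set $P_{jj}=\pi_i/n_i$. Otherwise set
$P_{jj}=0$. Then $0\preceq P\preceq I$ and $\E[P\mid\text{past}]\succeq\mu I$. An age has at
most $n$ nonempty rounds, and \eqref{eq:sum} holds with its $j$-th term multiplied by
$P_{jj}$. So the proof of Lemma~\ref{lem:age} goes through, with $I-\alpha\Theta P$ in
\eqref{eq:step}.

The norm $\|g\|_*=(g^\top\Theta^{-1}g)^{1/2}$ satisfies
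$\sqrt\lambda\,\|g\|_*\le\|g\|\le M\|g\|_*$ and
\[
\|(I-\alpha\Theta P)g\|_*^2=\|g\|_*^2-2\alpha g^\top Pg+\alpha^2g^\top P\Theta Pg
\le\|g\|_*^2-\alpha g^\top Pg .
\]
Whenever the lemma applies, Jensen's inequality therefore gives
\[
\E\big[\|g(u^+)\|_*\mid\text{past}\big]
\le\big(1-\tfrac12\alpha\mu\lambda+\kappa\alpha\sqrt\lambda M\big)\|g(u)\|_*
=\bar q\,\|g(u)\|_*,\qquad \bar q=1-\tfrac14\alpha\mu\lambda .
\]

Take $R=L\rho_0$ for a constant $L$, and condition on an initialization with
$\epsilon\le\gamma$. Let $T$ be the first $t$ with $\sum_{s\le t}2n\alpha M\rho_s>R$. By
induction the lemma applies at $u_t$ for every $t<T$. Hence
$\E[\rho_t\mathbf 1_{T\ge t}]\le M\lambda^{-1/2}\bar q^{\,t}\rho_0$. Summing over $t$ and
using Markov's inequality gives $\PP(T<\infty)\le C/L$, with $C$ independent of $l$ and $L$.
On $\{T=\infty\}$ the iterates converge to a zero of $g$, and \eqref{eq:final} holds. Also
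$\rho_t\mathbf 1_{T=\infty}\to0$ in probability as $l,t\to\infty$. Letting $l,t\to\infty$ and
then $L\to\infty$ shows that $f_{u_t}(x)-F_x(0)\to0$ in probability. We conclude as in
Section~\ref{sec:limit}.
\end{proof}

\end{document}
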